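# Pruned Greedy Decision Trees Are Universally Consistent in Two Dimensions but Not in Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

Error bounds for decision tree pruning are small only if the grown tree has an accurate pruning, and whether it has one is left to a greedy heuristic. We determine the dimensions in which an accurate pruning is guaranteed for every distribution. The results concern classification trees that are fully grown with axis-parallel cuts chosen by the Gini index or by entropy. With at most two real attributes, cost-complexity pruning with a separate pruning set competes with every decision tree of a fixed size, at a sample size that does not depend on the distribution. Its error and its Rademacher bound converge almost surely to the Bayes error. With three attributes the guarantee fails. We construct a distribution, without a density, whose labels are given without noise by a tree with nine leaves. Along a sequence of sample sizes, the expected error of the best pruning stays above a positive constant, even if the leaves are relabeled optimally.

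**Keywords:** decision trees, greedy growing, pruning, universal consistency, Rademacher penalization

## 1. Introduction

The theory of decision tree learning has had more success with pruning than with growing. Once a tree is fixed, its prunings form a hypothesis class in which empirical risk can be minimized efficiently. Kääriäinen et al. (2004) used this to compute Rademacher bounds for trees of realistic size, and tightened the bounds by letting the growing data select a subclass of the prunings. Such bounds are always valid, but they are useful only when the class contains an accurate hypothesis. Kääriäinen et al. accepted this premise on empirical grounds and regarded it as unprovable.

The difficulty is that a greedy cut examines one attribute at a time. If the label is the exclusive or of two attributes, no single cut need reveal anything. Published consistency proofs therefore restrict the distribution, assume that the cells of the tree shrink, or change the algorithm.

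We ask when the premise holds for the ordinary impurity criteria and for every distribution. The answer is that it holds exactly when there are at most two attributes.

In the plane we prove more than consistency. For any fixed $s$, some pruning with $o(n)$ leaves fits the $n$ growing examples almost as well as the best tree with $s$ leaves. This holds uniformly over all distributions and for any fixed number of classes. The main step is to show that the algorithm cannot waste its sample by peeling off a few examples at a time. Sampling noise prevents this even when no cut has any true gain. As a consequence, Rademacher penalization over the cost-complexity prunings gives a bound that converges to the Bayes error.

In three dimensions, sampling noise can instead mislead the algorithm. We construct a noiseless problem that contains near ties between cuts at infinitely many scales. When the sample resolves one of these ties wrongly, the algorithm goes on splitting an unnecessary attribute until its nodes hold only boundedly many examples. No pruning can undo this.

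Both results are asymptotic. The sample sizes in the first are very large, and the constant in the second is very small.

Section 2 collects the probabilistic tools. Section 3 defines greedy trees, states the two theorems, and discusses earlier work. The planar case occupies Sections 4 and 5, the counterexample is given in Section 6, and Section 7 concludes.

## 2. Generalization Error Bounds

Examples are drawn independently from a distribution $P$ on $\mathbb R^d\times\mathcal Y$, where $\mathcal Y$ has $q\ge2$ elements. We write $\varepsilon_P(h)$ for the generalization error of a classifier $h$ and $\hat\varepsilon_n(h)$ for its error on $n$ examples. Let $\varepsilon_P^s$ be the infimum of $\varepsilon_P$ over axis-parallel decision trees with at most $s$ leaves. A *box* is a product of possibly unbounded intervals $(a,b]$. Borel sets can be approximated in measure by finite unions of boxes, so $\varepsilon_P^s$ decreases to the Bayes error as $s\to\infty$.

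For independent uniform signs $r_i$, the Rademacher penalty of a class $\mathcal H$ is

$$R_n(\mathcal H)=\sup_{h\in\mathcal H}\Big|\frac1n\sum_{i=1}^n r_i\,\mathbf 1[h(x_i)\ne y_i]\Big|.$$

**Theorem 1 (Koltchinskii, 2001; Kääriäinen et al., 2004)** *With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$\varepsilon_P(h)\le\hat\varepsilon_n(h)+2R_n(\mathcal H)+5\sqrt{\ln(2/\delta)/(2n)}.\tag{1}$$

We also use the inequality of McDiarmid (1989). If a function of $n$ independent variables changes by at most $m$ when one variable changes, then it exceeds its mean by $x$ with probability at most $\exp(-2x^2/(nm^2))$. The next lemma is standard.

**Lemma 2** *For every $\tau>0$ there are $\eta,c,n_0>0$, depending only on $\tau,d,q$, such that for $n\ge n_0$, with probability at least $1-e^{-cn}$, all trees with at most $\eta n$ leaves satisfy $|\varepsilon_P-\hat\varepsilon_n|\le\tau$.*

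**Proof** The predictions of a tree on $n$ points are determined by its shape, its attributes, its leaf labels, and the number of points in each leaf. Trees with at most $k$ leaves therefore give at most $\Pi=(4dq)^k\binom{n+k}{k}$ prediction vectors. The Vapnik–Chervonenkis inequality bounds the failure probability by $8\Pi e^{-n\tau^2/32}$ (Devroye et al., 1996, Theorem 12.5). Take $k=\lfloor\eta n\rfloor$ with $\eta$ small. ■

Finally, let $\nu_y(B)$ be the number of examples with label $y$ in a box $B$. If the expected number of examples in a box $S$ is at most $K$, then

$$\mathbf E\sup_{B\subseteq S,\ y}\big|\nu_y(B)-\mathbf E\,\nu_y(B)\big|\le C_{d,q}\sqrt K.\tag{2}$$

This is the chaining bound for Vapnik–Chervonenkis classes (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14), applied conditionally on the number of examples in $S$.

## 3. Greedy Growing of Decision Trees

A *cut* divides a box $A$ into a lower side $A\cap\{x_j\le\theta\}$ and an upper side $A\cap\{x_j>\theta\}$. Let $|A|$ be the number of growing examples in $A$, let $\nu(A)$ be their vector of label counts, and put $p(A)=\nu(A)/|A|$.

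**Definition 3** *An* impurity *is a continuous function $f\ge0$ on probability vectors such that $f(p)+\|p\|_2^2$ is concave. Put $F(a)=\|a\|_1f(a/\|a\|_1)$ and $F(0)=0$. The* gain *of a cut of $A$ with sides $R,R'$ is*

$$G=F(\nu(A))-F(\nu(R))-F(\nu(R')).$$

*In a* greedy tree, *a node is a leaf if its examples all have the same label or all have the same attribute vector. Every other node is split by a cut of maximal gain among those that leave examples on both sides.*

The Gini index and entropy are impurities. So is a suitable multiple of any continuous, nonnegative, strongly concave function. Ties may be broken in any way, and a threshold may lie anywhere in the gap between two examples. A *pruning* replaces some subtrees by leaves, which are labeled by the majority of their growing examples.

The concavity assumption gives, for either nonempty side $R$ of a cut,

$$G\ge\frac{\|D(R)\|_2^2}{|R|},\qquad\text{where } D(R)=\nu(R)-|R|\,p(A).\tag{3}$$

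### 3.1 The Main Results

**Theorem 4** *Let $d\le2$ and let $f$ be an impurity. For all $s\ge1$ and $\tau>0$ there are $c,n_0>0$, depending only on $s,\tau,q,f$, with the following property. For every $P$ and $n\ge n_0$, with probability at least $1-e^{-cn}$, every greedy tree on $n$ examples has a pruning $T$ with at most $\tau n$ leaves such that*

$$\hat\varepsilon_n(T)\le\hat\varepsilon_n(h)+\tau$$

*for every decision tree $h$ with at most $s$ leaves.*

Corollary 8 turns this into a universally consistent algorithm.

For labels $\pm1$ we regard $f$ as a function of the label mean. We call $f$ *smooth* if it is three times continuously differentiable on $(-1,1)$ and Hölder continuous with exponent $1/2$ on $[-1,1]$. The Gini index, entropy, and the square-root criterion of Kearns and Mansour (1999) are smooth.

**Theorem 5** *Let $f$ be a smooth impurity. There are a distribution $P$ on $\mathbb R^3\times\{\pm1\}$, a constant $c>0$, and sample sizes $n_1<n_2<\cdots$ such that some tree with nine leaves has error zero, while the greedy tree on $n_k$ examples satisfies*

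$$\mathbf E\,\min\{\varepsilon_P(h): h\text{ is constant on each leaf of the tree}\}\ge c\qquad\text{for all }k.$$

The minimum covers every pruning and every relabeling, including those chosen with knowledge of $P$. It also covers every rule that merely stops the growth early. Adding constant attributes or unused labels extends the theorem to all $d\ge3$ and $q\ge2$.

### 3.2 Related Consistency Results

The classical theorems for data-dependent partitions assume that the cells shrink (Breiman et al., 1984; Lugosi and Nobel, 1996). Analyses of pruning compare the result with the other prunings of the initial tree (Nobel, 2002). Neither approach shows that greedy growing produces a suitable tree.

Greedy trees have been analyzed under a weak learning assumption (Kearns and Mansour, 1999), for additive models (Scornet et al., 2015; Klusowski and Tian, 2024), and under a sufficient impurity decrease condition (Chi et al., 2022; Mazumder and Wang, 2023). These assumptions exclude a pure interaction of two attributes. Blum et al. (2023) and Zheng et al. (2023) obtain wider guarantees by modifying the algorithm, and Xu et al. (2026) treat globally optimal trees. Bourel (2026) notes that the original algorithm still lacks a general consistency theorem.

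The closest precursor of Theorem 4 is the work of Klusowski and Tian, which allows arbitrary attribute distributions. Their additive setting contains the case of one attribute. In Section 5 we use the telescoping of gains on which their proof and that of Kearns and Mansour rest.

On the negative side, Devroye et al. (1996, Chapter 20) and Biau et al. (2008) give planar examples in which greedy rules with a prescribed number of cuts fail. Theorem 4 shows that, for strongly concave criteria, full growth followed by pruning has no planar counterexample. Tan et al. (2024) prove sample size lower bounds that are exponential in the number of binary attributes. Those bounds leave room for consistency on each fixed distribution, which Theorem 5 rules out for real attributes.

## 4. Paths of Greedy Trees in the Plane

In this section $d=2$; the case $d=1$ follows by adding a constant attribute. If the best cut of a node removes only a few examples, then typically every cut of that node has bounded gain. We show that a nested sequence can contain only $o(n)$ such nodes.

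Fix $g,\kappa>0$. Call a box $A$ *quiet* if some label $y$ has $\kappa\le p_y(A)\le1-\kappa$ and satisfies $|D_y(R)|\le\sqrt{g|R|}$ for every side $R$ of every cut. At the edge of a quiet box the label counts behave like Brownian motion at a slow point (Davis, 1983), which is rare. The difficulty is that the other edges of the box decide which examples are counted, and they depend on the data.

**Lemma 6** *For all $g,\kappa,\eta>0$ there are $c,n_0>0$, independent of $P$, such that the following holds for $n\ge n_0$ with probability at least $1-e^{-cn}$. Every sequence $A_1\supset\cdots\supset A_T$ of quiet boxes with $|A_1|>\cdots>|A_T|$ has $T<\eta n$.*

**Proof** Draw $2n$ examples and keep example $i$ if a fair coin $\xi_i\in\{0,1\}$ shows $1$. Exactly $n$ are kept with probability at least $1/(2n+1)$, and in that case they form an ordinary sample. It thus suffices to prove an exponential bound over the coins for an arbitrary fixed list of $2n$ labeled points.

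Replace the coordinates by ranks in this list, breaking ties arbitrarily, so that point $i$ lies at $(i,\pi_i)$. The box $A_t$ becomes $(a_t,b_t]\times(u_t,v_t]$, with integer endpoints between $0$ and $2n$.

*Regular boxes.* Suppose that $T\ge\eta n$. Each step of the sequence loses a kept point across one of four edges. We pass to a subsequence and divide $\eta$ by $5q$. By symmetry we may then assume that all boxes are quiet for the same label $y$, and that for every $t<T$ some kept point of $A_t$ lies to the left of $A_{t+1}$. In particular, $a_t$ is strictly increasing.

The sequence $M_t=a_t-b_t+u_t-v_t$ increases by at most $4n$ in total. Put $\Lambda=\lceil64/\eta\rceil$, and call $t\le T/2$ *regular* if

$$|M_{t'}-M_t|\le\Lambda|t'-t|\qquad\text{for all }t'.$$

An index violating this inequality is an endpoint of an interval on which $M$ has average slope above $\Lambda$. A minimal subfamily of these intervals with the same union covers no point more than twice. Its total length is therefore at most $8n/\Lambda$, and it covers at most $16n/\Lambda\le T/4$ indices. So at least $T/5$ indices are regular. For each of them, $b_t-a_t\ge|A_t|\ge T/2$.

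*Slow fronts.* A *front* of width $m$ is a set

$$\Phi(a,u,v)=\{i: a<i\le a+m,\ u<\pi_i\le v\}.$$

Its *prefixes* are the sets $\Phi\cap(a,a']$, where $a'\le a+m$ is a rank that corresponds to an actual threshold on the first attribute. Call the front *$p$-slow* if

1. for every integer $1\le r\le m/\Lambda$ it has a prefix with between $r$ and $\Lambda r$ points, and
2. every prefix $\Pi$, with $k$ points, satisfies $\big|\sum_{i\in\Pi}\xi_i(\mathbf 1[y_i=y]-p)\big|\le\sqrt{gk}+1$.

Let $t$ be regular and $m\le T/2$. Then $\Phi(a_t,u_t,v_t)$ is $p$-slow whenever $|p-p_y(A_t)|\le1/m$. Indeed, $a'=a_{t+r}$ gives the first condition, and quietness gives the second.

A fixed front is $p$-slow, for a fixed $p\in[\kappa,1-\kappa]$, with probability at most $\omega(m)$, where $\omega(m)\to0$ at a rate that depends only on $g,\kappa,\Lambda$. To see this, note that the first condition does not involve the coins. If it holds, the choices $r=(2\Lambda)^j$ give nested prefixes whose sizes at least double, and their number tends to infinity with $m$. Given the coins in one prefix, the sum over the next one, of size $k$, has independent terms bounded by one and variance at least $\kappa^2k/8$. By the Berry–Esseen theorem, for large $k$ it satisfies the second condition with conditional probability bounded away from one.

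*Three scales.* Put $\ell_1=1$. For $k=1,2,3$, choose $m_k$ so that

$$\big((2\ell_k+1)^2+1\big)^2\,\omega(m_k)\le\eta/100.\tag{4}$$

Then choose a large integer $L_k\ge\max(m_k,\ell_k)$, as specified at the end of the proof, and put $\ell_{k+1}=(\Lambda+1)L_k$.

For a regular $t$, consider the distances, in the maximum norm, from the corners $(a_t,u_t)$ and $(a_t,v_t)$ to their nearest points $(i,\pi_i)$. One of the three ranges $(\ell_k,\ell_{k+1}]$ contains neither distance. Fix a $k$ that works for at least $T/15$ regular indices, and call those indices *chosen*. Write $m=m_k$ and $L=L_k$.

*A short description.* Divide the horizontal ranks into blocks of length $L$. In each block that contains a chosen $a_t$, take the first such $t$ and record three numbers:

- $\bar u$ and $\bar v$, the values $u_t$ and $v_t$ rounded down to multiples of $L$;
- $\bar p$, the point nearest to $p_y(A_t)$ in a fixed grid of $2m+1$ equally spaced points spanning $[\kappa,1-\kappa]$.

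The other blocks copy the preceding record, or the first record if none precedes them. We call the result a *sketch*. Since $\bar u$ and $\bar v$ are monotone across blocks, there are at most $(16(2m+1))^{2n/L+1}$ sketches.

Let $t$ be chosen, and let $(\bar u,\bar v,\bar p)$ be the record of its block. The index that supplied this record differs from $t$ by at most $L$. Regularity gives $|u_t-\bar u|,|v_t-\bar v|\le\ell_{k+1}$. The two boxes differ in at most $\Lambda L$ points, so also $|p_y(A_t)-\bar p|\le1/m$ for large $n$.

There are now two cases for the corner $(a_t,u_t)$. If no point lies within distance $\ell_{k+1}$ of it, replacing $u_t$ by $\bar u$ leaves the front unchanged. Otherwise some point lies within distance $\ell_k$. Then $u_t$ is one of at most $(2\ell_k+1)^2$ integers determined by $a_t$. The same applies to $v_t$.

Thus a sketch assigns to each position $a$ a list of at most $((2\ell_k+1)^2+1)^2$ fronts, independently of the coins. For each chosen $t$, the list at $a_t$ contains a $\bar p$-slow front. This makes at least $\eta n/15$ positions with a slow front on their list.

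For a fixed sketch, (4) bounds the expected number of such positions by $\eta n/30$. One coin affects at most $m$ positions. By McDiarmid's inequality, the number reaches $\eta n/15$ with probability at most $\exp(-\eta^2n/(900m^2))$. We choose $L$ so large that this remains exponentially small after summing over sketches. A union bound over $k$, the label, and the edge completes the proof. ■

**Lemma 7** *For all $\tau,\eta>0$ there are $c,n_0>0$, independent of $P$, such that the following holds for $n\ge n_0$ with probability at least $1-e^{-cn}$. Every root-to-leaf path of every greedy tree has at most $\eta n$ inner nodes with $\max_yp_y\le1-\tau$.*

**Proof** Put $K=3/\eta$ and $\kappa=\min(\tau,1/q,\eta/(3q))$. At an inner node $A$ of the path, let $R$ be the child that leaves the path. These children are disjoint, so at most $\eta n/3$ of them have more than $K$ examples.

When a label first has frequency below $\kappa$ on the path, fewer than $\kappa n$ examples with that label remain. Hence at most $\eta n/3$ of the children $R$ contain a label with $p_y(A)<\kappa$.

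At every other node, $\nu(A\setminus R)\ge(1-\lambda)\nu(A)$ coordinatewise, where $\lambda=\min(1,K/(\kappa|A|))$. The function $F$ is homogeneous, concave, and nonnegative, and is therefore monotone. The maximal gain at such a node is thus at most

$$\lambda F(\nu(A))\le g:=K\max f/\kappa .$$

If also $\max_yp_y(A)\le1-\tau$, then (3) shows that $A$ is quiet for its majority label. Lemma 6, applied with $\eta/3$, bounds the number of these nodes. ■

## 5. Combining Greedy Growing and Rademacher Penalization

The plane is special because the nodes in which a small tree needs both attributes lie on a bounded number of paths.

**Proof of Theorem 4** Let $h$ minimize the growing error among trees with at most $s$ leaves, and extend its cuts to full lines. Call a node of the greedy tree *crossing* if its examples are separated both by a vertical and by a horizontal line of $h$. If a given pair of lines separates the examples of a node, the same is true of at most one of its children. The crossing nodes therefore lie on at most $s^2$ paths from the root.

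Call a node $A$ *settled* if its majority label makes at most $\tau|A|$ more mistakes in $A$ than $h$ does. All leaves of the greedy tree are settled. An unsettled node has $\max_yp_y<1-\tau$. On the event of Lemma 7, there are thus at most $s^2\eta n$ unsettled crossing nodes.

The examples of a noncrossing node $A$ fall into at most $s$ parallel strips, on each of which $h$ is constant. Each strip is a difference of two sides of cuts. Consequently $h$ is correct on at most

$$|A|\max_yp_y(A)+2s\max_R\|D(R)\|_2$$

of these examples. If $A$ is unsettled, some side has $\|D(R)\|_2>\tau|A|/(2s)$. By (3), the gain at $A$ is then at least $\tau^2|A|/(4s^2)$.

Put $H=\lceil4s^2\max f/\tau^3\rceil$. Prune each path at its first settled node, or $H$ levels below its first noncrossing node, whichever comes first. Suppose that the unsettled leaves of this pruning hold $m$ examples. Their ancestors on each of the $H$ noncrossing levels have total gain at least $\tau^2m/(4s^2)$. All gains together are at most $n\max f$, so $m\le\tau n$.

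The pruning therefore makes at most $2\tau n$ more mistakes than $h$. It has at most $2^H(s^2\eta n+1)$ leaves. Choose $\eta$ small and replace $\tau$ by $\tau/2$. ■

Only $g$ and $H$ change if each chosen cut merely achieves a fixed fraction of the maximal gain. Theorem 4 thus also holds for such approximately greedy trees.

As in Kääriäinen et al. (2004), we now let the growing data select a subclass of the prunings. Our subclass is the cost-complexity family of Breiman et al. (1984).

1. Grow a greedy tree on $n$ examples.
2. For $a=1,\ldots,n$, let $T_a$ be a pruning that minimizes the number of growing mistakes plus $a$ times the number of leaves.
3. Return the member $\hat h$ of $\mathcal H=\{T_1,\ldots,T_n\}$ with the fewest mistakes on $n'$ independent pruning examples.
4. Report the right-hand side $B_n$ of (1) for $\hat h$, computed on the pruning examples with $\delta=n^{-2}$.

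**Corollary 8** *Let $d\le2$, and fix $n'=n'(n)$ with $n'/\ln n\to\infty$. For all $s$ and $\tau>0$ there is an $n_0$ such that, for every $P$ and $n\ge n_0$, with probability at least $1-4n^{-2}$,*

$$\varepsilon_P(\hat h)\le B_n\le\varepsilon_P^s+\tau.$$

*In particular, $\varepsilon_P(\hat h)$ and $B_n$ converge almost surely to the Bayes error for every $P$.*

**Proof** Take $\eta$ from Lemma 2 and put $a=\lceil2/\eta\rceil$. Comparison with the one-leaf pruning shows that $T_a$ has at most $n/a+1\le\eta n$ leaves. Now compare $T_a$ with the pruning given by Theorem 4 for accuracy $\tau/a$. The growing error of $T_a$ exceeds that of any $s$-leaf tree by at most $2\tau$. Lemma 2 then gives $\varepsilon_P(T_a)\le\varepsilon_P^s+4\tau$, except with exponentially small probability.

Condition on the growing data. By McDiarmid's inequality and a union bound, each of the following fails with probability at most $n^{-2}$:

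- the pruning error of $T_a$ is at most $\varepsilon_P(T_a)+\sqrt{\ln n/n'}$;
- $R_{n'}(\mathcal H)\le\sqrt{2\ln(2n^3)/n'}$.

Thus $B_n\le\varepsilon_P^s+5\tau$ for large $n$, and Theorem 1 gives the other inequality. Rescale $\tau$. The last assertion follows from the Borel–Cantelli lemma. ■

## 6. A Counterexample with Three Attributes

We now prove Theorem 5. The label will be a $3\times3$ checkerboard in $X_2$ and $X_3$. The first attribute $U$ carries weak signals at finer and finer scales, which keep the algorithm cutting on $U$. These signals must fade, so they cannot control nodes of bounded size. At each scale we therefore hide a stronger signal, which appears only after two particular cuts on $X_2$ and $X_3$. The first of these cuts is very slightly worse than the best cut on $U$. A sample of the right size chooses it with probability bounded away from zero, whereas much larger samples pass on to the next scale.

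In this section $c$ and $C$ denote positive constants that do not depend on the scale, and $|I|$ is the length of an interval.

### 6.1 Gains for Two Classes

We define gains for distributions as for samples, and normalize each node to have mass one. The gain depends only on the *table* of the four masses indexed by side and label. Let $t$ be the mass of the lower side. Let $m,m_1,m_2$ be the label means in the node and in its two sides, and put $\Delta=t(m_1-m)$. By (3), $G\ge\Delta^2/(2t)$. Taylor's formula gives

$$G=\Delta^2\Big(\frac{H(m_1,m)}{t}+\frac{H(m_2,m)}{1-t}\Big),\qquad H(x,m)=-\int_0^1(1-s)f''(m+s(x-m))\,ds,\tag{5}$$

where $H$ is positive and continuously differentiable on $(-1,1)^2$. Part (c) of the next lemma is the boundary point principle of Fayyad and Irani (1992); see also Elomaa and Rousu (1999).

**Lemma 9**

*(a) Changing the table by at most $e$ changes $G$ by at most $C\sqrt e$. On tables whose entries are bounded away from zero, $G$ is continuously differentiable and $\sqrt G$ is Lipschitz.*

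*(b) If two slices of a node along one attribute have masses at least $a$, and their label means differ by $e$, then some cut on that attribute has $|\Delta|\ge ae/4$.*

*(c) In a fixed node, $G$ is a convex function of the label vector of the lower side. It does not equal a positive constant on any nondegenerate segment.*

**Proof** The function $F$ inherits Hölder continuity from $f$, and the rest of (a) follows from (5).

In (b), one slice has a mean that differs from $m$ by at least $e/2$. The values of $\Delta$ at its two ends then differ by at least $ae/2$.

Convexity in (c) follows from concavity of $F$. If $G$ is constant on a segment, then $F$ is affine along it for both sides. Strict concavity of $f$ forces both label vectors to be parallel to the segment. The two sides then have equal means, and $G=0$. ■

We call the cuts on an attribute a *tent* if, as the threshold grows, the lower label vector runs along four segments, and the gain vanishes on the first and the last. The middle vertex is the *central cut*. Write $t_0$ for its lower mass and $G_0$ for its gain. Convexity gives $G\le(1-|t-t_0|)G_0$ for every cut of a tent. Hence, if $G_0>0$ and all tables are perturbed by at most $e$, the best perturbed cut on this attribute satisfies

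$$|t-t_0|\le C\sqrt e/G_0.\tag{6}$$

### 6.2 The Distribution

Let $U$ be uniform on $[0,1]$, and let $Y=\pm1$ have conditional mean $\phi(U)$. Let $\sigma$ be an independent uniform sign and put $\sigma'=\sigma Y$. Each of $\sigma,\sigma'$ is independent of $(U,Y)$.

If $\sigma=-1$, set $X_2=\psi(U)$. Otherwise draw $X_2$ uniformly from $[-2,-1]\cup[1,2]$. Define $X_3$ in the same way from $\sigma'$ and a function $\psi'$, using independent randomness. We will have $|\psi|,|\psi'|\le1/3$, so $Y=\sigma\sigma'$ is computed from $(X_2,X_3)$ by a tree with nine leaves. Denote the distribution by $P[\phi]$. We build $\phi,\psi,\psi'$ from copies of the following pattern.

*Two waves.* Put $\gamma=1/400$ and $\chi_j(x)=(-1)^{\lfloor x/2^j\rfloor}$ for $x\ge0$ and $j\ge0$. Let

$$w=\sum_{j\text{ even}}2^{-\gamma j}\chi_j,\qquad w'=\sum_{j\text{ odd}}2^{-\gamma j}\chi_j.$$

These functions are bounded, and constant on each *unit interval* $[i,i+1)$. Over an interval $I$ of length $\ell$, the integrals of $\chi_i$ and of $\chi_i\chi_j$ with $j>i$ are at most $\min(\ell,2^{i+1})$ in absolute value. Summation gives

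$$\Big|\int_Iw\Big|+\Big|\int_Iw'\Big|\le C\ell^{1-\gamma},\qquad\Big|\int_Iww'\Big|\le C\ell^{1-2\gamma}.\tag{7}$$

The waves also oscillate at every scale.

> **(O)** If $\ell\ge8$, then $I$ contains two intervals with integer endpoints, each of length at least $\ell/16$, on which the means of $w$ differ by at least $\ell^{-\gamma}$. The same holds for $w'$.

To see this, take the largest $j$ of the appropriate parity with $2^{j+2}\le\ell$. Use the two halves of a dyadic interval of length $2^{j+1}$ inside $I$.

Let $\Gamma(I)$ be the maximum of $\Delta^2/(t(1-t))$ over cuts of $I$, computed as if $w$ were the label mean. By (7), a single cut contributes at most

$$C\min(t,1-t)^{1-2\gamma}\ell^{-2\gamma}.\tag{8}$$

Together with (O), this gives $\Gamma(I)\asymp\ell^{-2\gamma}$ for $\ell\ge8$. Minimize $|I|^\gamma\Gamma(I)$ over the subintervals of $[0,M]$ that have integer endpoints and length at least $8$. A minimizer $J$ has length at least $cM$. We thus obtain intervals $J$ of arbitrarily large length $N$ such that

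$$\Gamma(I)\ge(N/|I|)^\gamma\,\Gamma(J)\tag{9}$$

for all $I\subseteq J$ with integer endpoints and $|I|\ge8$.

*The pattern on $J$.* Put

$$\alpha=N^{-\gamma},\qquad\beta=\alpha^5,\qquad\mu=\alpha^{30}.$$

Let $v=c_0(w'-N^{-1}\int_Jw')$, with the constant $c_0>0$ chosen so that $|v|\le1/10$. We assign signs $(z,z')$ to each unit interval of $J$ so that the functions

$$z-v,\quad z'-v,\quad zz'-(\beta-2v),\quad w(z-v),\quad w(z'-v)\tag{10}$$

have integrals bounded by $C$ over every subinterval of $J$.

Such signs exist by a theorem of Bárány and Grinberg (1981). It states that if each set in a sequence of subsets of the unit ball of a norm on $\mathbb R^r$ has $0$ in its convex hull, then one can pick a vector from each set so that all partial sums have norm at most $2r$. In our case, the four possible vectors (10) on a unit interval average to zero under the weights $\frac14(1+v(z+z')+(\beta-2v)zz')$, which are nonnegative for large $N$.

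Finally, divide each unit interval into $2\Lambda$ equal *atoms*, where $\Lambda$ is a large integer constant. Let $\rho$ equal $\Lambda$ and $-\Lambda$ on alternate atoms. Its integral is zero over each unit interval and at most $1/2$ in absolute value over any interval. By (7) and (10), every $I\subseteq J$ of length $\ell\ge1$ satisfies

$$\Big|\int_Iz\Big|\le C\ell^{1-\gamma},\qquad|\operatorname{Cov}_I(w+\rho,z)|\le C\ell^{-2\gamma},\tag{11}$$

and likewise for $z'$. Here the covariance is taken under the uniform distribution on $I$, and $C$ does not depend on $\Lambda$. The first bound also holds trivially for $\ell<1$.

*Stages.* The only atom of stage $0$ is $[0,1]$. At stage $k$ we choose a pattern of length $N_k$ and map it affinely onto each atom of stage $k-1$. This defines the atoms of stage $k$ and functions $w_k,\rho_k,z_k,z_k'$ on $[0,1]$. Put $\phi_0=0$ and

$$\phi_k=\phi_{k-1}+\mu_k(w_k+\rho_k)+b\,z_k,\qquad\psi=\sum_{k\ge1}4^{-k}z_k,\qquad\psi'=\sum_{k\ge1}4^{-k}z'_k.$$

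The coefficient $b$ is supplied by Lemma 10. It depends on $N_k$ and on the value $m_0$ of $\phi_{k-1}$ on the atom being refined. Our distribution is $P=P[\phi]$, where $\phi=\lim\phi_k$.

Within one atom of stage $k-1$ we use the coordinates of the pattern, call the atom $J$, and drop the index $k$. Let $I\subseteq J$ be an interval made of atoms of stage $k$. Write $G_1(I),G_2(I),G_3(I)$ for the best gains on $U,X_2,X_3$ in the node $I\times\mathbb R^2$ under $P[\phi_k]$.

On $J$, the values of $\psi$ with $z=-1$ lie below those with $z=1$. The signs of later stages are independent of the stage-$k$ atom containing $U$. Hence the cuts on $X_2$ form a tent, whose four segments correspond to

$$X_2\le-1,\qquad \sigma=-1\text{ and }z=-1,\qquad\sigma=-1\text{ and }z=1,\qquad X_2\ge1.$$

Its central cut has

$$t=\tfrac14+\tfrac12\mathbf P_I(z=-1),\qquad\Delta=-\tfrac14\operatorname{Cov}_I(\phi_k,z).\tag{12}$$

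The same holds for $X_3$ with $z'$. In particular, $G_1,G_2,G_3$ do not depend on the later stages.

### 6.3 Passing through the Earlier Stages

**Lemma 10** *There are constants $\Lambda$ and $c_1>0$ such that, for all large $N$ and all $|m_0|\le1/2$, some $b\asymp\mu\alpha$ has the following properties.*

*(a) $0<\sqrt{G_1(J)}-\sqrt{G_2(J)}\le N^{-1/2}$, and $G_1(J)\asymp b^2$.*

*(b) In $J\times\mathbb R^2$, the cuts on $X_3$, and the cuts on $U$ with $\min(t,1-t)\le c_1$, have gain at most $G_1(J)/2$.*

*(c) $G_1(I)>\max(G_2(I),G_3(I))$ for every interval $I$ made of at least two atoms with $|I|\le(1-c_1)N$.*

**Proof** Let $b/(\mu\alpha)$ range between two positive constants, and let $N\to\infty$. The label mean is uniformly $m_0+o(1)$. By (5), each gain is $(H_0+o(1))\Delta^2/(t(1-t))$, where $H_0=H(m_0,m_0)\asymp1$.

Consider a cut on $U$ of an interval $I$ of length $\ell$. By (11), the term $bz$ contributes $O(b\ell^{-\gamma})$ to $\Delta/\sqrt{t(1-t)}$. The term $\mu\rho$ contributes $O(\mu\sqrt{\Lambda/\ell})$, because the integral of $\rho$ over an interval of length $x$ is at most $\min(\Lambda x,1)$ in absolute value. Using also (11) and (12) for the other attributes, we obtain for $\ell\ge N^{2/3}$

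$$G_1(I)=(H_0+o(1))\mu^2\Gamma(I),\qquad G_2(I)=(H_0+o(1))b^2/4,\qquad G_3(I)=o(b^2).\tag{13}$$

Since $\Gamma(J)\asymp\alpha^2$, the continuous function $G_1(J)-G_2(J)$ of $b$ changes sign as $b/(\mu\alpha)$ moves between two constants that are independent of $\Lambda$. This gives a $b$ satisfying (a). Part (b) follows from (8), (13), and the two error bounds above, once $c_1$ is small.

For (c) we distinguish four ranges of $\ell$.

*First, let $N^{2/3}\le\ell\le(1-c_1)N$.* Rounding the endpoints of $I$ to integers changes $\Gamma(I)$ by $O(1/\ell)$. So (9) and (13) give $G_1(I)\ge(1+c)G_1(J)$. On the other hand, $G_2(I)=(1+o(1))G_2(J)$ and $G_3(I)=o(G_1(J))$.

*Second, let $\ell_0\le\ell<N^{2/3}$, where $\ell_0$ is a large constant.* The function $\rho$ has mean zero on the two intervals in (O), and the means of $bz$ there are $o(\mu\ell^{-\gamma})$. Lemma 9(b) gives $G_1(I)\ge c\mu^2\ell^{-2\gamma}$. By (11) and (12),

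$$G_2(I),\,G_3(I)\le C(b+\mu\ell^{-2\gamma})^2.$$

This is smaller if $\ell_0$ and $N$ are large. The choice of $\ell_0$ is independent of $\Lambda$.

*Third, let $1\le\ell<\ell_0$.* The last display gives $G_2(I),G_3(I)\le C\mu^2$. For large $\Lambda$, adjacent atoms have label means that differ by at least $\mu\Lambda$. One of the first two atom boundaries in $I$ therefore has $|\Delta|\ge\mu/(8\ell)$ and $t\le1/(\Lambda\ell)$. Thus $G_1(I)\ge c\mu^2\Lambda/\ell_0$, which suffices for large $\Lambda$.

*Fourth, let $\ell<1$.* Now $z$ changes at most once in $I$. The lower label vector of the central cut is the average of half the label vector of the node and the label vector of one side of a possibly trivial cut on $U$. Convexity gives $G_2(I)\le G_1(I)/2$, and likewise $G_3(I)\le G_1(I)/2$. Adjacent atoms have different label means, so $G_1(I)>0$. ■

The next lemma shows that a large sample resolves all near ties of the earlier stages in favor of $U$. Lengths in this lemma refer to $[0,1]$.

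**Lemma 11** *For each $j\ge1$ there is an $\eta_j>0$, depending only on the first $j$ stages, with the following property. Fix $k$, the first $k-1$ stages, and a constant $K_0$. Suppose that $|\tilde\phi-\phi_j|\le\eta_j$ for $1\le j<k$, outside a set of length $3K_0/n$. Grow a greedy tree on $n$ examples from $P[\tilde\phi]$. With probability tending to one, it has for every atom $J$ of stage $k-1$ a node $\hat J\times\mathbb R^2$, where the endpoints of $\hat J\cap[0,1]$ are within $(\ln n)^2/n$ of those of $J$. The convergence is uniform in $\tilde\phi$ and in the later stages.*

**Proof** By (2), the empirical masses of labeled boxes converge uniformly. By the Chernoff bound and a union bound over a grid of mesh $1/n$, with probability tending to one, every interval of $U$ of length $e\ge(\ln n)^2/n$ has empirical label masses within $o(e)$ of their expectations. We work on these events.

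Call an interval *admissible at stage $j$* if it is an atom of stage $j-1$ or an interval as in Lemma 10(c) for stage $j$. There are finitely many such intervals $I$. By Lemmas 9(c) and 10, the optimal cuts of $I\times\mathbb R^2$ under $P[\phi_j]$ are cuts on $U$ at atom boundaries. Each child is admissible at stage $j$ or is an atom of stage $j$. By Lemma 9(c), the gain has a strictly negative derivative as the threshold moves away from an optimal boundary in either direction.

Suppose that the tree has a node that approximates $I\times\mathbb R^2$ to the stated accuracy. Its tables are within $O(\eta_j)+o(1)$ of those under $P[\phi_j]$. For small $\eta_j$, its chosen cut is therefore on $U$, at a threshold $\theta$ in a prescribed small neighborhood of an optimal boundary $\theta^*$.

Suppose that $e=|\theta-\theta^*|\ge(\ln n)^2/n$. The empirical label vector between the two thresholds is $e(p+O(\eta_j)+o(1))$, where $p$ is the label distribution of that atom under $P[\phi_j]$. The gain is continuously differentiable near the table at $\theta^*$. If the neighborhood and $\eta_j$ are small, its derivative in this direction is negative throughout. Then $\theta^*$ has a larger empirical gain than $\theta$, which is a contradiction.

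So $e<(\ln n)^2/n$, and the children have the stated accuracy as well. Induction from the root finishes the proof in a number of steps that does not depend on $n$. ■

### 6.4 Failure at the Current Stage

**Proof of Theorem 5** Let $n_k$ be $N_k$ times the number of atoms of stage $k-1$. With $n=n_k$, each unit interval of the stage-$k$ pattern holds one example on average.

We will fix large constants $\lambda$ and $K_0$, independent of $k$, with $K_0$ an integer. We then choose $N_1,N_2,\ldots$ successively, each sufficiently large given the earlier ones. Since $\|\phi_k-\phi_{k-1}\|_\infty\le C\mu_k$, we can arrange that

$$|\phi_j|\le\tfrac12,\qquad\sum_{i>j}\|\phi_i-\phi_{i-1}\|_\infty\le\min(\eta_j/2,\,n_j^{-1/2})\qquad\text{for all }j\ge1.$$

The estimates below are for $N=N_k\to\infty$ with the earlier stages fixed, so $\ln n=O(\ln N)$. They are uniform in the later stages.

*A change of measure.* Fix an atom $J$ of stage $k-1$, and use the coordinates of its pattern. In its middle third choose three consecutive *windows* $W_1,W_2,W_3$, each with integer endpoints and length $K_0$. Obtain $\tilde\phi$ from $\phi_k$ by two changes:

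1. increase $b$ by $\lambda N^{-1/2}$ on $J$;
2. set the label mean to $-1,+1,-1$ on $W_1,W_2,W_3$, respectively.

Put $\tilde P=P[\tilde\phi]$. Its chi-square divergence from $P$ is

$$\int_0^1\frac{(\tilde\phi-\phi)^2}{1-\phi^2}\le\frac{C(\lambda^2+K_0)}n.$$

By the Cauchy–Schwarz inequality, every event $E$ satisfies

$$P^n(E)\ge\tilde P^n(E)^2\,e^{-C(\lambda^2+K_0)}.\tag{14}$$

Under $\tilde P^n$, the following hold together with probability at least $1/2$.

- The tree has the node $\hat J\times\mathbb R^2$ of Lemma 11, and the symmetric difference of $\hat J$ and $J$ holds $O(\ln^2n)$ examples.
- The label counts of all boxes inside $J\times\mathbb R^2$ are within $C\sqrt N$ of their expectations.
- For every $K=2^iK_0$ with $i\ge0$, the label counts of all boxes whose $U$-range lies within distance $K$ of the center of $W_2$ are within $K^{2/3}$ of their expectations.

The last two follow from (2) and Markov's inequality. For the last one, the total failure probability is $O(K_0^{-1/6})$. We follow the tree on this event.

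*The first cut is on $X_2$.* Let $P'$ be the distribution obtained by making only the first of the two changes. The empirical tables of $\hat J\times\mathbb R^2$ are within $CN^{-1/2}$ of the tables of $J\times\mathbb R^2$ under $P'$. For large $N$, this $C$ is independent of $\lambda$ and $K_0$.

By (5) and (12), the increase of $b$ raises $\sqrt{G_2(J)}$ by at least $c\lambda N^{-1/2}$. By (11), it changes the tables of cuts on $U$ by only $O(\lambda\alpha N^{-1/2})$. Apply Lemma 10(a) and the Lipschitz property of $\sqrt G$. For a large constant $\lambda$, the central cut on $X_2$ has a larger empirical gain than every cut on $U$ with $\min(t,1-t)>c_1$.

It also beats the other cuts on $U$ and all cuts on $X_3$. This follows from Lemmas 9(a) and 10(b), because $N^{-1/4}=\alpha^{100}$ is negligible compared with $b^2\asymp\alpha^{62}$. The chosen cut is thus on $X_2$. By (6), it differs from the central cut by a relative mass of $O(\alpha^{38})$.

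*The second cut is on $X_3$.* Follow the upper child. As a reference, take the distribution on $J\times\mathbb R^2$ with constant label mean $m_0$, restricted to the upper side of the central cut. The empirical tables are within $O(\mu)$ of its tables.

Under the reference distribution $(U,X_2)$ is independent of $Y$, so cuts on these attributes have gain zero. Put $p_\pm=(1\pm m_0)/2$. By (10) and $\int_Jv=0$, the four successive parts of the $X_3$-axis have label vectors

$$\tfrac14(p_+,p_-),\qquad\tfrac14((1-\beta)p_+,p_-),\qquad\tfrac14((1+\beta)p_+,p_-),\qquad\tfrac14(p_+,p_-),$$

up to $O(1/N)$. These vectors define a tent with $G_0\asymp\beta^2=\alpha^{10}$. The errors in the gains are $O(\sqrt\mu)=O(\alpha^{15})$. The chosen cut is therefore on $X_3$, and by (6) it differs from the central cut by a relative mass of $O(\alpha^5)$.

*The hidden signal.* Follow the upper child again, and write it as $\hat J\times V$. Let $V^*$ be the quadrant above both central cuts. The signs of later stages are independent of the current atom. Hence the symmetric difference of $V$ and $V^*$ has conditional probability $O(\alpha^5)$ over each unit interval of $J$.

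Let $p_\pm(u)$ denote the label probabilities given $U=u$. The conditional mass of $V^*$ divides as follows. The last column comes from (10), with an error of $O(1)$ in the integral over any interval on which $p_\pm$ are constant.

| $(\sigma,\sigma')$ | label | mass given $U=u$ | averaged mass |
|---|---|---|---|
| $(+,+)$ | $+$ | $p_+/8$ | $p_+/8$ |
| $(-,-)$ | $+$ | $p_+(1+z)(1+z')/8$ | $p_+(1+\beta)/8$ |
| $(-,+)$ | $-$ | $p_-(1+z)/8$ | $p_-(1+v)/8$ |
| $(+,-)$ | $-$ | $p_-(1+z')/8$ | $p_-(1+v)/8$ |

Define a reference measure $Q$ from the last column by dropping $\beta$, with label mean $m_0$ off the windows and $-1,+1,-1$ on them. Within each row, the positions of $X_2$ and $X_3$ keep their laws and are independent of $U$. The two labels have densities

$$p_+/4\qquad\text{and}\qquad p_-(1+v)/4$$

along $U$. Given either label, each of $\sigma,\sigma'$ is uniform. Hence, in any node $I\times V^*$, all cuts on $X_2$ and $X_3$ have gain zero under $Q$, while the cuts on $U$ detect the wave $v$.

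Consider an interval $I\subseteq\hat J$ of length $K\ge K_0$ that meets $W_2$. The entries of the empirical count tables of $I\times V$ differ from the corresponding masses under $Q$ by at most

$$C(\alpha^5K+K^{2/3}).\tag{15}$$

The first term accounts for $\beta$, for $\tilde\phi-m_0$ off the windows, and for the difference between $V$ and $V^*$. The second accounts for sampling and rounding. It also covers the examples outside $J$, which can occur only if $K\ge N/4$.

The node has $Q$-mass of order $K$. By Lemma 9(a), its empirical gains are within

$$C(\alpha^{5/2}+K^{-1/6})\tag{16}$$

of those under $Q$.

*All further cuts are on $U$.* Call the examples in $W_i\times V$ the $i$th *run*. The three runs have labels $-1,+1,-1$. For large $K_0$ and $N$, (15) shows that every subinterval of a window of length $K_0/10$ contains an example of its run. An interval containing a whole run therefore covers the middle four fifths of its window.

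Let $I\times V$ be a descendant node that contains the whole middle run and a whole outer run. Then $K=|I|\ge K_0$. We claim that some cut on $U$ has gain at least $cK^{-2\gamma}$ under $Q$.

If $K\le100K_0$, apply Lemma 9(b) to the two windows. Otherwise $I\cap J$ contains an interval of length $K/3$ that avoids the windows. Property (O) for $w'$ gives two slices of it, each of relative mass at least $c$, whose label means under $Q$ differ by at least $cK^{-\gamma}$. Lemma 9(b) again proves the claim.

Since $K\le2N$, we have $K^{-2\gamma}\ge c\alpha^2$. For large $K_0$ and $N$, the claimed gain therefore exceeds twice the error (16). So the node is split on $U$. The cut does not divide a run, because the lower label vector moves along a segment within a run, and Lemma 9(c) excludes a positive maximum in its interior.

Starting at $\hat J\times V$, always follow the child that contains the middle run. We eventually reach a node $I\times V$ that contains neither outer run. Its examples are exactly the middle run, so it is a leaf. Moreover, $I$ covers the middle four fifths of $W_2$.

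*The error.* Under the true distribution $P$, both labels have conditional probability at least $1/4$ given $U$. By the table above, the part of this leaf over $W_2$ has $P$-mass at least $cK_0/n$ for each label. Every classifier that is constant on the leaves therefore misclassifies a mass of at least $cK_0/n$ inside $W_2\times\mathbb R^2$.

This last statement is an event determined by the sample, and it has $\tilde P^n$-probability at least $1/2$. By (14), it has $P^n$-probability at least $\frac14e^{-C(\lambda^2+K_0)}$. Over all atoms $J$ we can choose at least $n/(10K_0)$ disjoint triples of windows. Summing their expected contributions gives an expected error of at least $ce^{-C(\lambda^2+K_0)}$, which does not depend on $k$. ■

## 7. Conclusion

For the Gini index and entropy, the prunings of a fully grown greedy tree approach the Bayes error on every distribution exactly when there are at most two real attributes. In that case a pruning set finds such a pruning, and Rademacher penalization certifies its error with a bound that is asymptotically exact. With three attributes, the error of every pruning, and hence every valid bound on it, can stay away from the Bayes error along a sequence of sample sizes.

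We have not tried to obtain a useful convergence rate in the plane. The counterexample has no density, and its failure is established only at a sparse sequence of sample sizes. It also uses exact maximization of the impurity gain, so it does not directly cover variants such as the gain ratio. It remains to be seen whether letting the pruning data choose the size of the growing set, as well as the pruning, can restore universal consistency in higher dimensions.
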